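# Polynomial search zones and the number of subproblems in enclosure methods for nonconvex multiobjective mixed-integer quadratically constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we bound the total number of mixed-integer linear programs (MILPs) needed to enclose the nondominated set of a nonconvex mixed-integer quadratically constrained program with bounded variables, rational data and a fixed number $k$ of objectives. The method of Link and Volkwein reaches width $\varepsilon$, up to a feasibility tolerance, in $O(1/\varepsilon)$ outer iterations, but it can need $\Omega(\varepsilon^{-(k-1)})$ MILPs. We present a randomized method that always returns an enclosure of width below $\varepsilon$ with feasibility tolerance $\eta$. For each fixed problem, it solves $O(\log^{2k+2}(1/(\varepsilon\eta)))$ MILPs in expectation. No constraint qualification is required. The MILPs are piecewise linear relaxations restricted to search zones bounded by polynomials, and with probability at least $1-\varepsilon$ their size is polylogarithmic as well. With convex search zones and $\eta=\varepsilon$, we obtain an expected number of $O(\varepsilon^{-(k-1)/2}\log(1/\varepsilon))$ MILPs and show that this exponent is optimal for such zones. The constants depend on the problem and may be large.

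**Keywords** Mixed-integer nonlinear programming · Multiobjective optimization · Box enclosure · Piecewise linear relaxation · Oracle complexity

**Mathematics Subject Classification** 90C11 · 90C26 · 90C29 · 90C60

## 1 Introduction

The nondominated set of a multiobjective problem with continuous variables is usually infinite. One way to describe it with a guarantee is an enclosure, i.e. a union of boxes that contains the set and has width below a tolerance $\varepsilon$ (cf. [6, 8]). Criterion space methods build an enclosure from single objective subproblems. For nonconvex mixed-integer problems these are NP-hard, so their number and size are the natural measures of effort.

Link and Volkwein [12] treat quadratically constrained problems by piecewise linear relaxations, which turn the subproblems into MILPs. Their main result [12, Theorem 5.10, Corollary 5.11] bounds the number of outer iterations by $k\lceil(\Delta-\varepsilon)/\delta_0\rceil+1$. Here $k$ is the number of objectives, $\Delta$ is the size of the initial box and $\delta_0<\varepsilon$ is an offset. The number of MILPs in one iteration is only shown to be finite. Moreover, solutions of sufficiently fine relaxations are declared feasible, so the enclosure is valid up to a feasibility tolerance.

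The successor method [7] adapts the relaxations more closely to parts of the image space. With exact subproblem solutions, a logarithmic number of outer iterations is known [8], but each iteration again consists of many subproblems. For the total number, the benchmark is $O(\varepsilon^{-(k-1)})$, which follows from the grid argument of Papadimitriou and Yannakakis [19]. For convex continuous problems the order $\varepsilon^{-(k-1)/2}$ is attainable (cf. [1]). We know of no bound below the grid bound for relaxation methods in the nonconvex case. In fact, no method that gains at most one point per subproblem can have one (Proposition 6.3).

In this work, we keep the problem class of [12], with rational data and fixed $k$, and allow a constraint violation of at most $\eta$. Our algorithms are randomized, but their output is always correct. We prove the following.

- The number of outer iterations can be bounded by the number $K$ of integer assignments that carry nearly efficient points, which stays bounded as $\varepsilon\to0$. The expected total number of MILPs is at most $CKb^{2k+2}$. Here $b$ is logarithmic in $1/\varepsilon$, $1/\eta$ and the coefficients, and $C$ depends only on the numbers of objectives, continuous variables and constraints (Theorem 5.4).
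- If the constants of an error bound are supplied, the enclosure contains the nondominated set exactly. Such constants always exist, and the expected number of MILPs remains polylogarithmic in $1/\varepsilon$ for each fixed problem (Corollary 5.5).
- If only convex search zones are used and $\eta=\varepsilon$, the optimal exponent of $1/\varepsilon$ for fixed problems is $(k-1)/2$ in the worst case (Theorem 6.2, Proposition 6.3).

The idea is to learn the solution of a scalarization as a function of its reference point. Predicted solutions are checked by evaluating the constraints, and a single MILP searches the whole region below the predicted front.

Polynomial descriptions of nondominated sets have been obtained before by semidefinite programming [15] and by elimination [21]. Treating integer assignments one at a time is the patch idea of [9]. Our degree bound uses the technique of Newman [18] and of Beigel, Reingold and Spielman [3]. Klivans, O'Donnell and Servedio [11] combined that technique with halfspace learning, and we use the learning algorithm of Maass and Turán [13, 14]. Our tie-breaking is a continuous form of the isolation lemma [17].

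Section 2 fixes the notation. Section 3 reduces the task to a family of scalar problems, and Sect. 4 introduces the MILPs and the polynomials. The main theorem is proved in Sect. 5. Section 6 treats convex search zones and lower bounds, and Sect. 7 concludes.

## 2 Notations and definitions

Inequalities between vectors are componentwise, $e$ is the all-one vector and $[k]=\{1,\dots,k\}$. Distances refer to the maximum norm unless indicated otherwise. The number $k\ge2$ is fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$, as well as polynomial bounds, depend only on $k$ unless we say that the problem is fixed.

We consider

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad x=(x_C,x_I)\in X=X_C\times X_I. \tag{MOP}$$

The maps $f,h,g$ have $k,p,q$ components, all rational polynomials of degree at most two. The set $X_C\subseteq\mathbb R^n$ is a rational box, where we may assume $n\ge1$, and $X_I$ consists of the integer points of a box in $\mathbb R^m$. For an *assignment* $a\in X_I$ put $X_a=X_C\times\{a\}$. Define

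$$v(x)=\max\{0,|h_1(x)|,\dots,|h_p(x)|,g_1(x),\dots,g_q(x)\},\qquad S_\eta=\{x\in X\mid v(x)\le\eta\}.$$

The feasible set $S=S_0$ is assumed nonempty. The set of minimal elements of $f(S)$ is the nondominated set $\mathcal N$. A point $y'$ *strictly dominates* $y$ if $y'<y$.

We rescale the variables so that $X_C=[0,1]^n$ and $X_I\subseteq[0,1]^m$. We also choose a cube $B$ with $f(X)\subseteq\operatorname{int}B$ and normalize it to $B=[0,1]^k$, so that $\varepsilon$ is measured relative to its edge length. Let $\Lambda$ be the maximum of $1$ and the $\ell_1$-norms of the coefficient vectors of the components of $f,h,g$. Each component is then $2\Lambda$-Lipschitz on $[0,1]^{n+m}$. The *input* consists of (MOP) and rational tolerances $\varepsilon,\eta\in(0,1]$.

**Definition 2.1** (cf. [6, 12]) For finite $L,U\subseteq\mathbb R^k$, the set $E(L,U)=(L+\mathbb R^k_+)\cap(U-\mathbb R^k_+)$ is an *enclosure* if it contains $\mathcal N$. Its *width* is the largest value of $\min_i(u_i-\ell_i)$ over $\ell\in L$ and $u\in U$ with $\ell\le u$.

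**Definition 2.2** A triple of finite sets $(L,U,A)$ with $A\subseteq S_\eta$ is an *$\eta$-enclosure* if

1. $f(S)\subseteq L+\mathbb R^k_+$, and
2. $U-\mathbb R^k_+$ contains every $y\in\operatorname{int}B$ that is not strictly dominated by a point of $f(A)$.

Its width is that of $E(L,U)$.

**Remark 2.3** If $A\subseteq S$, then $E(L,U)$ is an enclosure. Definition 2.2 thus makes explicit what is obtained when nearly feasible points are declared feasible. The output of [12, Algorithm 5] is an $\eta$-enclosure, with $\eta$ proportional to its relaxation tolerance. Our tolerance applies to all components of $h$ and $g$, including linear ones. Bounds and integrality hold exactly.

**Definition 2.4** An assignment $a$ is *relevant* if there is $x\in S_\eta\cap X_a$ such that no $x'\in S$ satisfies $f(x')+\varepsilon e\le f(x)$. The number of relevant assignments is denoted by $K$.

Clearly $1\le K\le|X_I|$. By compactness, for small $\varepsilon$ and $\eta$ the relevant assignments are exactly those of the weakly efficient solutions.

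## 3 Enclosures and reference points

Let $\lambda=4/\eta$. Let $\delta$ and $\sigma$ be the largest powers of two with

$$\delta\le\frac{\varepsilon}{32},\qquad \sigma\le\frac{\delta}{12\lambda\Lambda},$$

and put

$$b=\log_2\frac8\sigma=\log_2\frac{\Lambda}{\varepsilon\eta}+O(1).$$

The grids of reference points and of levels are

$$G=\{z\in\delta\mathbb Z^k\mid \|z\|_\infty\le1,\ z_k=0\},\qquad T=\sigma\mathbb Z\cap[0,8).$$

Thus $|G|=(2/\delta+1)^{k-1}$, which is of order $\varepsilon^{-(k-1)}$ and at least $1/\varepsilon$.

To break ties, let $\Gamma$ be the smallest power of two with $\Gamma\ge3n|G|^2|X_I|/\sigma$. Set $\gamma=\delta/(n\Gamma)$ and $\tau=\gamma\sigma/4$, and draw $c$ uniformly from $\{0,\gamma,\dots,(\Gamma-1)\gamma\}^n$. Then $0\le c^\top x_C\le\delta$ on $X$, and $\tau\le\sigma\le\delta/48$.

For $y\in\mathbb R^k$ we use a penalized Pascoletti–Serafini scalarization (cf. [20]):

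$$\Phi(y,x)=\max_{i\in[k]}\,(f_i(x)-y_i)+\lambda v(x)+c^\top x_C,$$

$$\Psi(y)=\min_{x\in X}\Phi(y,x),\qquad \Psi_a(y)=\min_{x\in X_a}\Phi(y,x).$$

The definitions give

$$\Psi(y+te)=\Psi(y)-t,\qquad \Psi(y')\le\Psi(y)+\max_i\,(y_i-y'_i), \tag{1}$$

$$|\Phi(y,x)-\Phi(y,x')|\le3\lambda\Lambda\,\|x-x'\|_\infty. \tag{2}$$

For $z\in\operatorname{conv}G$, the first summand of $\Phi(z,x)$ lies in $(0,2)$. Since $S\neq\emptyset$, it follows that $0<\Psi(z)<2+\delta$.

**Lemma 3.1** *Let $z\in\operatorname{conv}G$ and $x\in X_a$ satisfy $\Phi(z,x)\le\Psi(z)+9\delta$. Then $x\in S_\eta$, the assignment $a$ is relevant, and $\Psi_a<5$ on $G$.*

*Proof* We have $\lambda v(x)\le\Phi(z,x)<3$, so $x\in S_\eta$. If some $x'\in S$ satisfied $f(x')+\varepsilon e\le f(x)$, then $\Phi(z,x')\le\Phi(z,x)-\varepsilon+\delta<\Psi(z)$, which is impossible. Finally, $\Phi(z',x)<\Phi(z,x)+2<5$ for all $z'\in G$. □

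We call a family $(x^z)_{z\in G}$ in $X$ *complete* if $\theta_z:=\Phi(z,x^z)\le\Psi(z)+9\delta$ for all $z\in G$. It determines the sets

$$L=\{z+(\theta_z-11\delta)e\mid z\in G\},\quad U=\{z+(\theta_z+2\delta)e\mid z\in G\},\quad A=\{x^z\mid z\in G\}. \tag{3}$$

**Lemma 3.2** *For a complete family, (3) is an $\eta$-enclosure of width at most $22\delta<\varepsilon$. Moreover, every $y\in\operatorname{int}B$ outside $U-\mathbb R^k_+$ satisfies $y>f(x^z)+\delta e$ for some $z\in G$.*

*Proof* Lemma 3.1 gives $A\subseteq S_\eta$. For $y\in\operatorname{int}B$, rounding down the entries of $y-y_ke$ yields $z\in G$ with

$$z+y_ke\le y\le z+(y_k+\delta)e. \tag{4}$$

If $y\in f(S)$, then $\Psi(z)\le y_k+2\delta$. Hence $\theta_z-11\delta\le y_k$ and $y\in L+\mathbb R^k_+$.

If $y\notin U-\mathbb R^k_+$, then (4) forces $y_k>\theta_z+\delta$. Hence $y>z+(\theta_z+\delta)e\ge f(x^z)+\delta e$. This proves the last claim and property 2 of Definition 2.2.

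For the lower bound belonging to $z$ and the upper bound belonging to $z'$, the shortest edge is

$$\min_i(z'_i-z_i)+\theta_{z'}-\theta_z+13\delta\le\min_i(z'_i-z_i)+\Psi(z')-\Psi(z)+22\delta.$$

By (1), this is at most $22\delta$. □

We call $c$ *isolating* if, for all $z\in G$ and $a\in X_I$, the set $\{x\in X_a\mid\Phi(z,x)\le\Psi_a(z)+\tau\}$ has diameter at most $\sigma$.

**Lemma 3.3** *The vector $c$ is isolating with probability at least $1-1/|G|$.*

*Proof* Fix $z$, $a$, $j\in[n]$ and all entries of $c$ except $c_j$. For $c_j=\alpha$, let $\underline x(\alpha)$ and $\overline x(\alpha)$ be the smallest and largest value of $x_j$ on the above set.

Let $x$ and $x'$ belong to the sets for two possible values $\alpha<\alpha'$. Adding the two inequalities that express their $\tau$-optimality gives $(\alpha'-\alpha)(x'_j-x_j)\le2\tau$. Since $\alpha'-\alpha\ge\gamma$, we obtain $\overline x(\alpha')\le\underline x(\alpha)+\sigma/2$.

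Call $\alpha'$ bad if $\overline x(\alpha')-\underline x(\alpha')>\sigma$. In that case $\underline x(\alpha')<\underline x(\alpha)-\sigma/2$ for all $\alpha<\alpha'$. As $\underline x$ takes values in $[0,1]$, at most $1+2/\sigma\le3/\sigma$ of the $\Gamma$ values are bad. Summing over $z,a,j$ bounds the failure probability by $3n|G||X_I|/(\sigma\Gamma)\le1/|G|$. □

## 4 Piecewise linear relaxations and polynomial search zones

We use the McCormick relaxation [16] with $2^r$ equal intervals per variable, as in [12], but in a binary encoding (cf. [2]). Write $x_i=x_i^0+x_i'$, where $x_i^0$ is a binary fraction with $r$ digits and $x_i'\in[0,2^{-r}]$. Then

$$x_ix_j=x_i^0x_j+x_j^0x_i'+x_i'x_j'.$$

The first two terms are sums of products of a binary and a bounded variable, which the McCormick inequalities describe exactly. Relaxing the last term causes an error of at most $4^{-r}$. We take the least $r$ with $(1+\lambda)\Lambda4^{-r}\le\tau$, so that $r=O(b+\log n+\log|X_I|)$.

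Let $\mathcal R$ be the resulting mixed-integer linear set of lifted points $\tilde x$ over $X$. We write $x$ for the original part of $\tilde x$. Replacing all products in $\Phi$ by their relaxations gives a convex piecewise linear function $\tilde\Phi$ with

$$|\tilde\Phi(y,\tilde x)-\Phi(y,x)|\le\tau. \tag{5}$$

Every $x\in X$ has an *exact lift*, for which the difference in (5) vanishes.

For $Y=X_I$ or $Y=\{a\}$, our first MILP is

$$\min\ \tilde\Phi(z,\tilde x)\quad\text{s.t.}\quad\tilde x\in\mathcal R,\ x_I\in Y. \tag{RP$(z,Y)$}$$

Its solutions satisfy $\Phi(z,x)\le\Psi(z)+\tau$ and $\Phi(z,x)\le\Psi_a(z)+\tau$, respectively. Solving RP$(z,X_I)$ for every $z\in G$ therefore yields a complete family. We call this the *grid method*.

To examine many reference points at once, identify $(z,t)\in G\times T$ with

$$\Big(\frac{z_1+1}{\delta},\dots,\frac{z_{k-1}+1}{\delta},\frac t\sigma\Big)\in Q:=\{0,\dots,2^b-1\}^k.$$

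For a finite set $\mathcal H$ of integer polynomials in these coordinates, the search problem is

$$\begin{aligned}\min\ \tilde\Phi(z,\tilde x)\quad\text{s.t.}\quad&\tilde x\in\mathcal R,\ x_I\in Y,\ (z,t)\in G\times T,\\&\tilde\Phi(z,\tilde x)\le t-\delta,\quad H(z,t)<0\ \text{ for all }H\in\mathcal H.\end{aligned} \tag{SP$(\mathcal H,Y)$}$$

The point $z+te$ plays the role of a local upper bound, but it is now a variable.

This problem is also an MILP. Encode the point of $Q$ by $kb$ binary variables. Each nonconstant monomial is a smaller monomial times a coordinate, and hence a sum of products of a binary and a bounded variable. The condition $H<0$ becomes $H\le-1$. The encoding length is polynomial in the input length, in $|\mathcal H|$, and in the degrees and coefficient lengths of the polynomials.

We next show that low degrees suffice. A set has *complexity $(J,D)$*, where $J,D\ge1$, if it is a Boolean combination of $J$ sets $\{P_i>0\}$ with real polynomials $P_i$ of degree at most $D$. The second half of the following proof is the construction of [3, 18].

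**Lemma 4.1** *Let $W\subseteq\mathbb R^k$ have complexity $(J,D)$. Then some real polynomial of degree $O(J\log(2J)D^{k+2}b)$ is positive on $Q\cap W$ and negative on $Q\setminus W$.*

*Proof* For each $i$, consider the following conditions on a polynomial $P_i'$ of degree at most $D$. At each point of $Q$ we require $P'_i\ge1$ if $P_i>0$, and $P'_i\le-1$ otherwise. They can be met by subtracting a small constant from $P_i$ and scaling.

The conditions form a linear system in $M=\binom{D+k}{k}$ unknowns, with integer entries of modulus at most $2^{bD}$. By Cramer's rule, a minimal face of its solution set contains a point with entries of modulus at most $M!\,2^{bDM}$. Thus we may assume $1\le|P'_i|\le2^\beta$ on $Q$, for an integer $\beta=O(D^{k+1}b)$.

Let $\rho=\lceil\log_9(2J)\rceil$ and $\pi(u)=\prod_{l=0}^{\beta}(u+2^l)^{2\rho}$. For $1\le u\le2^\beta$, all ratios $|u-2^l|/(u+2^l)$ are at most $1$, and the one with $2^l\le u<2^{l+1}$ is at most $1/3$. Hence

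$$0\le\pi(-u)\le\frac{\pi(u)}{2J}.$$

For $\alpha\in\{\pm1\}^J$, let $\chi(\alpha)=1$ if the Boolean formula for $W$ accepts the sign pattern $\alpha$, and let $\chi(\alpha)=-1$ otherwise. Put

$$P=\sum_{\alpha\in\{\pm1\}^J}\chi(\alpha)\prod_{i=1}^J\pi(\alpha_iP'_i).$$

At a point of $Q$, the term belonging to the actual sign pattern of the $P_i'$ has modulus $\prod_i\pi(|P'_i|)>0$. The moduli of the other terms sum to at most $(1+\frac1{2J})^J-1<1$ times this value. So $P$ has the required sign. Its degree is at most $2\rho(\beta+1)JD$. □

The functions to be learned are $\xi_{a,0}=\Psi_a$ and, for $j\in[n]$,

$$\xi_{a,j}(z)=\min\{x_j\mid x\in X_a,\ \Phi(z,x)=\Psi_a(z)\}.$$

**Definition 4.2** The *separation degree* $\nu=\nu(c)$ is the least positive integer with the following property. For every relevant $a$ and every $j\in\{0,\dots,n\}$, some real polynomial $P$ of degree at most $\nu$ satisfies, on $G\times T$,

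$$P(z,t)>0\ \text{ if }t\ge\xi_{a,j}(z)+\sigma,\qquad P(z,t)<0\ \text{ if }t\le\xi_{a,j}(z)-\sigma.$$

**Lemma 4.3** *For every $c$ we have $\nu\le C_0b$, where $C_0$ depends only on $k,n,p,q$.*

*Proof* For $j=0$, the relation $\xi_{a,j}(z)\le t$ says that $\Phi(z,x)\le t$ for some $x\in X_a$. For $j\ge1$, it says that some $x\in X_a$ has $x_j\le t$ and $\Phi(z,x)\le\Phi(z,x')$ for all $x'\in X_a$.

Regard $\lambda$, $c$ and the coefficients of $f(\cdot,a)$, $h(\cdot,a)$, $g(\cdot,a)$ as free variables. These statements are then first-order formulas over the reals that depend only on $k,n,p,q$ and $j$. By the Tarski–Seidenberg theorem [5], each is equivalent to a quantifier-free formula. After substituting the data, the set $\{(z,t)\mid z_k=0,\ \xi_{a,j}(z)\le t\}$ therefore has complexity bounded in terms of $k,n,p,q$. Now apply Lemma 4.1. □

To find such polynomials we use the following theorem of Maass and Turán [14].

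> There is a deterministic algorithm that learns an unknown halfspace on $\{0,\dots,R\}^M$ from counterexamples. It repeatedly proposes a rational halfspace and receives a point of the domain at which the proposal is wrong. It receives at most $O(M^2\log(2MR))$ points, and its total running time is polynomial in $M$ and $\log R$.

A *learner* maintains an integer polynomial $H$ in $k$ variables. A *report* is a point of $Q$ at which the truth value of "$H\ge0$" is declared wrong.

**Lemma 4.4** *There is a deterministic learner that processes any $l$ reports in time polynomial in $l$ and $b$. If all reports agree with the truth values of "$P\ge0$" for one real polynomial $P$ of degree at most $\nu$, then it receives $O(\nu^{2k+1}b)$ reports. It does not need to know $\nu$.*

*Proof* As in [13], regard a polynomial inequality of degree $d$ as a halfspace in the monomials. With $M=O(d^k)$ and $R=2^{bd}$, the quoted theorem gives a bound $\mu_d=C_1d^{2k+1}b$ on the number of counterexamples, where the integer $C_1$ depends only on $k$.

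Run that algorithm in phases $d=1,2,4,\dots$, clearing denominators in its proposals. Phase $d$ lasts for $\mu_d+1$ reports. If the algorithm halts or exceeds its time bound, keep $H$ unchanged for the rest of the phase.

After $l$ reports we have $d\le2l+1$, which gives the time bound. If $P$ exists, the first phase with $d\ge\nu$ is never completed. Summing $\mu_d+1$ over the powers of two $d<2\nu$ gives the claim. □

## 5 General scheme

For each assignment $a$ found so far, we run learners $(a,0),\dots,(a,n)$ with polynomials $H_{a,0},\dots,H_{a,n}$. Their predictions at $z\in G$ are

$$t_{a,j}(z)=\min\big(\{t\in T\mid H_{a,j}(z,t)\ge0\}\cup\{8\}\big).$$

Each value can be computed in polynomial time by univariate real root isolation. The predicted solution $x^{a,z}\in X_a$ has the continuous coordinates $x^{a,z}_j=\min\{1,t_{a,j}(z)\}$, $j\in[n]$.

A report $(z,t)$ to learner $(a,j)$ is *valid* if

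- $H_{a,j}(z,t)<0$ and $t\ge\xi_{a,j}(z)+\sigma$, or
- $H_{a,j}(z,t)\ge0$ and $t\le\xi_{a,j}(z)-\sigma$.

By Lemma 4.4, if $a$ is relevant and all reports to $(a,j)$ are valid, then their number is $O(\nu^{2k+1}b)$.

The procedure Correct$(z,x)$ compares a point $x\in X_a$ with the prediction and makes at most one report. If $x^{a,z}_j\le x_j-3\sigma$ for some $j\in[n]$, it reports $(z,x^{a,z}_j)$ to $(a,j)$. Otherwise, if $x^{a,z}_j\ge x_j+3\sigma$ for some $j\in[n]$, it reports $(z,x^{a,z}_j-\sigma)$ to $(a,j)$.

**Lemma 5.1** *Let $z\in G$ and $x\in X_a$ satisfy $\Phi(z,x)\le\Psi_a(z)+\tau$. If $c$ is isolating, a report made by* Correct$(z,x)$ *is valid. For any $c$, if no report is made, then $\Phi(z,x^{a,z})\le\Phi(z,x)+3\delta/4$.*

*Proof* If $c$ is isolating, then $|x_j-\xi_{a,j}(z)|\le\sigma$ for all $j\in[n]$.

In the first case of the procedure, $t=x_j^{a,z}$ is below $1$ and so equals $t_{a,j}(z)$. Hence $H_{a,j}(z,t)\ge0$, while $t\le\xi_{a,j}(z)-2\sigma$.

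In the second case, $t=x^{a,z}_j-\sigma$ lies in $T$ and is below $t_{a,j}(z)$. Hence $H_{a,j}(z,t)<0$, while $t\ge\xi_{a,j}(z)+\sigma$.

If no report is made, then $\|x^{a,z}-x\|_\infty<3\sigma$. The last claim follows from (2) and $9\sigma\lambda\Lambda\le3\delta/4$. □

**Algorithm 1** Enclosure computation with polynomial search zones

```
 1: Draw c and set I = ∅
 2: while SP({H_{a,0} | a ∈ I}, X_I) is feasible do
 3:    Let a be the assignment of an optimal solution
 4:    Add a to I, start the learners (a,0),...,(a,n), set done = false
 5:    while done = false do
 6:       if SP({H_{a,0}}, {a}) has a solution, with grid part (z,t), then
 7:          Report (z,t) to (a,0)
 8:       else if Φ(z, x^{a,z}) > t_{a,0}(z) + δ for some z ∈ G then
 9:          Compute a solution x of RP(z,{a}) and call Correct(z,x)
10:          If no report was made, report (z, t_{a,0}(z)) to (a,0)
11:       else set done = true
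12:    end while
13: end while
14: For each z ∈ G set x^z = x^{a,z}, where a ∈ I minimizes t_{a,0}(z)
return the sets (L,U,A) from (3)
```

We add a *safeguard*: if the algorithm asks for more than $|G|$ MILPs, the loops are abandoned and the grid method supplies the family $(x^z)$. This limits the number of MILPs to $2|G|$, and it at most doubles the number in any run.

**Lemma 5.2** *Each assignment chosen in Step 3 is relevant and does not yet belong to $I$. If Step 14 is reached, it produces a complete family.*

*Proof* Let $(\tilde x,z,t)$ be the optimal solution in Step 3. A point of $\mathcal R$ with a smaller value of $\tilde\Phi(z,\cdot)$ would be feasible with the same $(z,t)$. So $\tilde x$ solves RP$(z,X_I)$, and its assignment is relevant by Lemma 3.1.

For every $a$ already in $I$, the problem SP$(\{H_{a,0}\},\{a\})$ was infeasible when its inner loop ended, and $H_{a,0}$ has not changed since. Hence the chosen assignment is new.

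The first search problem is feasible with $t=3$, so $I\neq\emptyset$ in Step 14. Fix $z\in G$ and let $t_z=\min_{a\in I}t_{a,0}(z)$. The test in Step 8 failed at the end of every inner loop, which gives $\Phi(z,x^z)\le t_z+\delta$.

If $t_z>0$, then $t_z-\sigma\in T$ and $H_{a,0}(z,t_z-\sigma)<0$ for all $a\in I$. The last search problem is infeasible, so considering exact lifts gives $\Psi(z)>t_z-\sigma-\delta$. This also holds if $t_z=0$, because $\Psi(z)>0$. Thus $\Phi(z,x^z)<\Psi(z)+3\delta$. □

**Lemma 5.3** *If $c$ is isolating, each inner loop ends after $O(n\nu^{2k+1}b)$ iterations.*

*Proof* Each iteration except the last makes one report to one of $n+1$ learners, and $a$ is relevant. It therefore suffices to show that all reports are valid.

In Step 7 we have $H_{a,0}(z,t)<0$, and (5) gives $\Psi_a(z)\le t-\delta+\tau\le t-\sigma$. Reports in Step 9 are valid by Lemma 5.1.

For a report in Step 10, the same lemma gives

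$$t_{a,0}(z)<\Phi(z,x^{a,z})-\delta\le\Psi_a(z)+\tau-\delta/4\le\Psi_a(z)-\sigma.$$

Lemma 3.1, applied to the solution from Step 3, shows that $\Psi_a(z)<5$. Hence $t_{a,0}(z)\in T$ and $H_{a,0}(z,t_{a,0}(z))\ge0$, so this report is valid too. □

We can now state the main result. We assume that the MILP solver returns solutions of polynomial encoding length.

**Theorem 5.4** *Let (MOP) be as in Sect. 2, with $k$ fixed, and let $\varepsilon,\eta\in(0,1]$. Algorithm 1 with the safeguard has the following properties.*

1. *For every $c$, it returns an $\eta$-enclosure of width below $\varepsilon$, after at most $K$ iterations of the outer loop and at most $2|G|=O(\varepsilon^{-(k-1)})$ MILPs.*
2. *With probability at least $1-1/|G|$, it solves $O(nK\nu^{2k+1}b)$ MILPs.*
3. *The expected number of MILPs is at most*
$$C\,K\,b^{2k+2},\qquad b=\log_2\frac{\Lambda}{\varepsilon\eta}+O(1),$$
*where $C$ depends only on $k,n,p,q$.*
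4. *If it solves $l$ MILPs, each has encoding length polynomial in $l$ and the input length. All other work takes time at most $|G|$ times such a polynomial.*

*Proof* Part 1 follows from Lemmas 3.2 and 5.2 and the safeguard.

Step 2 is executed at most $K+1$ times, and each inner iteration solves at most two MILPs. Lemmas 3.3 and 5.3 therefore give part 2.

For isolating $c$, Lemma 4.3 turns the bound of part 2 into one of the form in part 3. The other values of $c$ contribute at most $2|G|\cdot|G|^{-1}=2$ to the expectation.

For part 4, note that $r$, $b$ and $\log\Gamma$ are polynomial in the input length. At most $l$ assignments are found and at most $l$ reports are made. By Lemma 4.4, all polynomials have polynomial degree and encoding length and are computed in polynomial time. The remaining work consists of at most $l+1$ passes through $G$, each taking polynomial time per point. □

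In particular, for a fixed problem and isolating $c$, both the number and the size of the MILPs are polynomial in the encoding length of the tolerances.

Since $\eta$ enters only logarithmically, we can afford to remove the feasibility convention from the enclosure. By the Łojasiewicz inequality [5, Corollary 2.6.7], if two continuous semialgebraic functions on a compact semialgebraic set have the same zeros, then a power of the modulus of one is bounded by a multiple of the modulus of the other. Hence there are positive integers $\omega,\kappa$ with

$$\operatorname{dist}(x,S)^\omega\le\kappa\,v(x)\quad\text{for all }x\in X. \tag{6}$$

**Corollary 5.5** *Fix (MOP) and suppose that $\omega,\kappa$ satisfying (6) are given. With $\eta=\kappa^{-1}(\delta/(2\Lambda))^\omega$, Algorithm 1 returns sets with $\mathcal N\subseteq E(L,U)$ and width below $\varepsilon$. As $\varepsilon\to0$, it solves $O(\log^{2k+2}(1/\varepsilon))$ MILPs in expectation, with a constant depending on the problem, $\omega$ and $\kappa$.*

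*Proof* By (6), each $x^z$ is within $\delta/(2\Lambda)$ of some $x'\in S$, and so $f(x')\le f(x^z)+\delta e$. By Lemma 3.2, every point of $\operatorname{int}B$ outside $U-\mathbb R^k_+$ is therefore strictly dominated by a point of $f(S)$. Thus $\mathcal N\subseteq U-\mathbb R^k_+$. The remaining claims follow from Theorem 5.4, since $K\le|X_I|$ and $b=O(\log(1/\varepsilon))$. □

**Remark 5.6** The constant $C$ comes from quantifier elimination and may be very large. One could carry out the elimination in place of the inner loop, but the known general procedures take time exponential in $n$. Algorithm 1 performs no elimination. By parts 2 and 4 of Theorem 5.4, its effort is polynomial in the input length, $K$, $|G|$ and the degree $\nu$ that the problem actually requires.

This degree can be small even if $n$ is large. For example, let $k=2$. Suppose that the range $[-1,1]$ of $z_1$ splits into $J$ intervals such that, on each of them, every $\xi_{a,j}$ with relevant $a$ extends holomorphically to the concentric disc of twice the radius, with modulus at most $2^b$. Taylor polynomials of degree $2b$ then have error below $\sigma$. The epigraph of this piecewise polynomial approximation has complexity $(O(J),2b)$. Lemma 4.1 thus bounds $\nu$ by a polynomial in $J$ and $b$ alone.

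## 6 Convex search zones and lower bounds

The search problems of Algorithm 1 use $kb$ binary variables to describe a nonconvex zone. We now determine what is possible without them.

Let $\mathcal V$ be the set of all, possibly degenerate, parallelotopes

$$V=\Big\{d^0+\sum_{i=1}^{k-1}\alpha_id^i\ \Big|\ \alpha\in[0,1]^{k-1}\Big\},\qquad d^0,\dots,d^{k-1}\in\tfrac\delta k\mathbb Z^k\cap[-7,7]^k,$$

whose points $y$ satisfy $\|y-y_ke\|_\infty\le1+2\delta$. Its cardinality is polynomial in $1/\varepsilon$. For $V\in\mathcal V$ we use the MILP

$$\text{find }\tilde x\in\mathcal R,\ y\in V\quad\text{with}\quad\tilde\Phi(y,\tilde x)\le-7\delta, \tag{CP$(V)$}$$

in which the zone is described by $k-1$ continuous variables.

We need the Yomdin–Gromov lemma [4, 10] in the following form.

> A semialgebraic subset of $[0,1]^k$ of dimension $d$ and complexity $(J,D)$ is a union of images of $C^2$ maps defined on $(0,1)^d$, whose partial derivatives of order at most two are bounded by $1$. The number of maps is bounded in terms of $k,J,D$.

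Let $F=\{z+\Psi(z)e\mid z\in\operatorname{conv}G\}\subseteq[-1,4]^k$. By (1), $\Psi$ vanishes on $F$.

**Lemma 6.1** *There are $V_1,\dots,V_N\in\mathcal V$ whose union has Hausdorff distance at most $\delta$ from $F$, with $N\le C_2\delta^{-(k-1)/2}$. The constant $C_2$ depends only on $k,n,p,q,K$.*

*Proof* By Lemma 3.1, $\Psi$ agrees on $\operatorname{conv}G$ with the minimum of the $K$ functions $\Psi_a$ with relevant $a$. As in Lemma 4.3, the $(k-1)$-dimensional set $F$ therefore has complexity bounded in terms of $k,n,p,q,K$.

Apply the Yomdin–Gromov lemma after scaling $F$ into the unit cube, and scale back. Divide the domain of each map into $O(\delta^{-(k-1)/2})$ cubes, so small that on each cube the map differs by at most $\delta/2$ from its linearization at the center. The linearization maps the closed cube onto a parallelotope. Rounding its $k$ defining vectors to $\frac\delta k\mathbb Z^k$ moves each point by at most $\delta/2$. The rounded parallelotopes lie within $\delta$ of $F$, and hence belong to $\mathcal V$. □

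We keep the learners $(a,j)$ with $j\ge1$ and put

$$\Theta(z)=\min_{a\in I}\Phi(z,x^{a,z})\ge\Psi(z).$$

We call $V\in\mathcal V$ *admissible* if $\Theta(z)+\max_i(z_i-y_i)\ge-\delta$ for all $z\in G$ and $y\in V$. We say that $V$ *covers* $z$ if $\operatorname{dist}(z+\Theta(z)e,V)\le2\delta$. Both properties are decided by linear programs with $O(k)$ variables and constraints.

The procedure Probe$(z)$ computes a solution $x$ of RP$(z,X_I)$. If $x_I\notin I$, it adds $x_I$ to $I$ and starts its learners. Otherwise it calls Correct$(z,x)$.

**Algorithm 2** Enclosure computation with convex search zones

```
 1: Draw c, set I = ∅ and G' = G, and call Probe(0)
 2: while G' ≠ ∅ do
 3:    Draw z uniformly from G'
 4:    Choose an admissible V covering as many points of G' as possible
 5:    if CP(V) has a solution, with y ∈ V, then
 6:       Replace z by a point of G nearest to y − y_k e
 7:    else for every z' ∈ G' covered by V do
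 8:       Store a prediction attaining Θ(z') as x^{z'} and delete z' from G'
 9:    Call Probe(z)
10: end while
return the sets (L,U,A) from (3)
```

The same safeguard as before is applied.

**Theorem 6.2** *Under the assumptions of Theorem 5.4, Algorithm 2 always returns an $\eta$-enclosure of width below $\varepsilon$. The expected number of MILPs is at most*

$$C'\big(\varepsilon^{-(k-1)/2}\log(2/\varepsilon)+b^{2k+2}\big),$$

*where $C'$ depends only on $k,n,p,q,K$. Each MILP has encoding length polynomial in the input length. The other work is polynomial in the input length and $1/\varepsilon$.*

*Proof* We first prove correctness. In Step 8, infeasibility of CP$(V)$ gives $\Psi>-7\delta$ on $V$. By (1),

$$\Psi(z')-\Theta(z')=\Psi(z'+\Theta(z')e)>-9\delta.$$

So the stored family is complete, and Lemma 3.2 applies. Termination and the bounds on size and work follow from the safeguard, Lemma 4.4 and the definition of $\mathcal V$.

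Call $z\in G$ *bad* if currently $\Theta(z)>\Psi(z)+\delta$. We make three observations.

(a) *If $z$ is bad,* Probe$(z)$ *adds an assignment or makes a report.* Otherwise Lemma 5.1 would give $\Theta(z)\le\Psi(z)+\tau+3\delta/4\le\Psi(z)+\delta$.

(b) *The point chosen in Step 6 is bad.* We have $\|y-y_ke-z\|_\infty\le2\delta$, so admissibility gives $\Theta(z)\ge y_k-3\delta$. By (1) and (5),

$$\Psi(z)\le\Psi(y)+y_k+2\delta\le y_k-5\delta+\tau<y_k-4\delta.$$

(c) *The sets $V_1,\dots,V_N$ of Lemma 6.1 are admissible and cover all points that are not bad.* For $y$ in one of these sets and $z\in G$, (1) gives

$$-\delta\le\Psi(y)\le\Theta(z)+\max_i(z_i-y_i).$$

If $z$ is not bad, then $z+\Theta(z)e$ is within $\delta$ of $F$, and hence within $2\delta$ of one of the sets.

Now fix an isolating $c$. Call an iteration *successful* if it deletes at least $|G'|/(2N)$ points, adds an assignment, or makes a report. All added assignments are relevant by Lemma 3.1, and all reports are valid by Lemma 5.1. The number of successful iterations is therefore at most

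$$1+2N\ln|G|+K+O(nK\nu^{2k+1}b). \tag{7}$$

If at most half of $G'$ is bad, then by (c) the set $V$ from Step 4 covers at least $|G'|/(2N)$ points. Either these are deleted, or (b) and (a) apply. In both cases the iteration is successful. If more than half of $G'$ is bad, then by Step 3 and (b) the probed point is bad with probability at least $1/2$.

Thus, conditional on the past, each iteration is successful with probability at least $1/2$. The expected number of iterations is at most twice (7), and each iteration solves two MILPs. Lemmas 4.3 and 6.1 now give the bound. As before, the non-isolating values of $c$ contribute at most $2$. □

A method with convex zones justifies its lower bound set $L$ by covering $\operatorname{int}B\setminus(L+\mathbb R^k_+)$ with convex sets that miss $f(S)$, at most one for each subproblem. Restricted weighted sums and Pascoletti–Serafini problems exclude sets of this kind.

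Algorithm 2 is such a method. If CP$(V)$ is infeasible, then $V-8\delta e-\mathbb R^k_+$ misses $f(S)$. By (4), every $y\in\operatorname{int}B\setminus(L+\mathbb R^k_+)$ satisfies $y\le z+(\theta_z-10\delta)e$ for some $z\in G$. So $y$ lies in the set belonging to the $V$ that covered $z$. If the safeguard is used, the orthants $z+(\theta_z-10\delta)e-\mathbb R^k_+$ serve instead.

We close with the corresponding lower bounds, which rest on standard covering and packing arguments for the sphere. We leave the example unnormalized, which affects only constants.

**Proposition 6.3** *Consider $\min x$ subject to $\|e-x\|_2^2-1\le0$ and $x\in[0,1]^k$, with $B=[-1,2]^k$. Let $\rho=\varepsilon+\eta\le1/2$, and let $(L,U,A)$ be an $\eta$-enclosure of width below $\varepsilon$.*

1. *We have $|A|=\Omega(\rho^{-(k-1)})$.*
2. *Every cover of $\operatorname{int}B\setminus(L+\mathbb R^k_+)$ by convex sets disjoint from $S$ has $\Omega(\rho^{-(k-1)/2})$ members.*

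*Proof* Let $\Sigma$ be the set of Euclidean unit vectors $\alpha$ with $\alpha\ge e/(2\sqrt k)$. It has nonempty interior in the sphere. For $\alpha\in\Sigma$ put $y^\alpha=e-\alpha\in S$. Every $x\in S_\eta$ satisfies

$$\alpha^\top(x-y^\alpha)\ge1-\sqrt{1+\eta}\ge-\eta. \tag{8}$$

(1) Since $y^\alpha\in L+\mathbb R^k_+$ and the width is below $\varepsilon$, we have $y^\alpha+\varepsilon e\notin U-\mathbb R^k_+$. Hence $d=y^\alpha+\varepsilon e-x>0$ for some $x\in A$. By (8), $\alpha^\top d\le\sqrt k\,\varepsilon+\eta$, so $\|d\|_\infty\le2k\rho$ and $\|x-y^\alpha\|_\infty\le2k\rho$. Thus the balls of radius $2k\rho$ around the points of $A$ cover $e-\Sigma$, which proves the claim.

(2) By (8) and $\alpha^\top e\ge1$, no point of $A$ strictly dominates $y^\alpha-\eta e$. This point therefore lies in $U-\mathbb R^k_+$, and the width bound gives $y^\alpha-\rho e\in\operatorname{int}B\setminus(L+\mathbb R^k_+)$.

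Let $\bar y$ be the midpoint of $y^\alpha-\rho e$ and $y^{\alpha'}-\rho e$. Then $e-\bar y\ge0$ and

$$\|e-\bar y\|_2\le1-\tfrac18\|\alpha-\alpha'\|_2^2+\sqrt k\,\rho.$$

If $\|\alpha-\alpha'\|_2^2\ge8\sqrt k\,\rho$, then $\bar y\in S$, so no member of the cover contains both points. Finally, $\Sigma$ contains $\Omega(\rho^{-(k-1)/2})$ points with such pairwise distances. □

Algorithm 5 of [12] gains at most one point per MILP. With a relaxation tolerance of at most $\varepsilon$, part 1 shows that it solves $\Omega(\varepsilon^{-(k-1)})$ MILPs on this example. For $\eta=\varepsilon$, part 1 also shows that the factor $|G|$ in Theorem 5.4(4) is needed just to write down the output. Part 2 shows that Theorem 6.2 is optimal in $\varepsilon$ up to one logarithmic factor, and that a polylogarithmic count is impossible with convex zones.

## 7 Conclusion

For the problem class of [12], with rational data and a fixed number of objectives, we have bounded the total number of MILPs in an enclosure computation. For each fixed problem, polynomial search zones reduce the expected number from order $\varepsilon^{-(k-1)}$ to a power of $\log(1/(\varepsilon\eta))$, and the number of outer iterations stays bounded. For convex zones and $\eta=\varepsilon$, the optimal worst-case exponent is $(k-1)/2$.

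These results concern the number and size of the subproblems, not the time a solver spends on them. The algorithms have not been implemented, and the polynomials may have large coefficients. A numerically stable version, and the best power of the logarithm in Theorem 5.4, remain open.
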